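\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\mathbb C}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\f}{\varphi}
\newcommand{\cH}{\mathcal H}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\ta}{\tilde a}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Distributed control of the structurally damped beam:\\ a short proof by difference operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta$ denote the positive Dirichlet Laplacian on $(0,\pi)$, and let $\rho>0$. We give a short proof of the controllability theorems of Avdonin, Edward and Ivanov for
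$$u_{tt}+\Delta^2u+\rho\Delta^\al u_t=F(x,t).$$
Finite energy states can be brought to rest in any positive time by a control on any nonempty open set if $\al\in[0,3/2)$, by two scalar controls with explicit profiles if $\al\in(0,3/2)$, and by one scalar control if $\al\in(0,1]$, $\rho\le2$ and the Fourier coefficients of the profile have a polynomial lower bound. For $\al\in[3/2,2]$ finitely many scalar controls never suffice, but for $\al\in[3/2,2)$ two of them give approximate controllability. The null controls come from one elementary estimate, in which unwanted exponentials are removed one at a time by two-point differences. No biorthogonal functions are constructed. We also show that two assertions of the January 2024 preprint are false as printed, and prove corrected versions: scalar control at $\al=0$ needs smoother data, and for $\al\in(1,3/2)$ the power of $1/T$ in the exponent of the cost is $1/(3-2\al)$.
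\end{abstract}

\section{Introduction}

Write $\Delta=-\partial_x^2$ for the Dirichlet Laplacian on $(0,\pi)$, and $\f_n(x)=\sqrt{2/\pi}\sin nx$ for its eigenfunctions. Fix $\rho>0$ and $\al\in[0,2]$. The hinged beam with structural damping is the system
\begin{equation}\label{beam}
\begin{aligned}
&u_{tt}+\Delta^2u+\rho\Delta^\al u_t=Bf,\qquad x\in(0,\pi),\ t>0,\\
&u=u_{xx}=0\ \text{ at }x=0,\pi,\qquad (u,u_t)|_{t=0}=(u^0,u^1).
\end{aligned}
\end{equation}
Here $B$ is a bounded operator from a Hilbert space $U$ to $L^2(0,\pi)$. A \emph{null control} in time $T$ is a function $f\in L^2(0,T;U)$ for which $u(\cdot,T)=u_t(\cdot,T)=0$. We work with complex scalars; for a real system and real data, take the real part of $f$.

A subscript $n$ on a function of $x$ indicates its $n$th coefficient in the basis $\{\f_n\}$. With $X^s=Dom(\Delta^{s/2})$, put
$$
\cH_s=X^{2+s}\times X^s,\qquad \|(u^0,u^1)\|_{\cH_s}^2=\sum_n n^{2s}\big(n^4|u^0_n|^2+|u^1_n|^2\big).
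$$
The energy space is $\cH=\cH_0$, with squared norm $\|u^0_{xx}\|_{L^2}^2+\|u^1\|_{L^2}^2$.

Avdonin, Edward and Ivanov \cite{AEI} proved two theorems on \eqref{beam}, and the purpose of this paper is to give a simpler proof of both. The first concerns controls acting through fixed profiles $h^j\in L^2(0,\pi)$:
\begin{equation}\label{fd}
U=\bC^d,\qquad Bf=f^1(t)h^1(x)+\dots+f^d(t)h^d(x).
\end{equation}
The cost of control is expressed through
\begin{equation}\label{Q}
Q(T)=\frac{C'}{T^{\ga}},\qquad
\ga=\begin{cases}1,&\al\in[0,1],\\ 1/(3-2\al),&\al\in(1,3/2),\end{cases}
\end{equation}
where $C'$ is determined by $\al$ and $\rho$ alone.

\begin{thm}\label{thm1}
Let $B$ be as in \eqref{fd}, and let $T>0$.

A) (One control.) Let $d=1$, and assume $|h^1_n|\ge\delta n^{-p}$ for all $n$, with some $\delta,p>0$. If $\al\in(0,1]$ and $\rho\le2$, then every $(u^0,u^1)\in\cH$ has a null control with
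\begin{equation}\label{cost}
\|f\|_{L^2(0,T;U)}\le Ce^{Q(T)}\|(u^0,u^1)\|_{\cH},
\end{equation}
where $C=C(\al,\rho,h^1)$. If $\al=0$ and $\rho>0$ is arbitrary, the same holds with $\cH_p$ in place of $\cH$.

B) (Two controls.) Let $d=2$ and
\begin{equation}\label{prof}
h^1=\sum_n n^{-1}\f_n,\qquad h^2=\sum_n n^{-2}\f_n .
\end{equation}
If $\al\in(0,3/2)$, then every $(u^0,u^1)\in\cH$ has a null control satisfying \eqref{cost}, with $C=C(\al,\rho)$.

C) If $\al\in[3/2,2]$, then for every $d$ and all profiles the system is neither null controllable nor spectrally controllable in time $T$.

D) (Weak controllability.) If $\al\in[3/2,2)$ and the profiles are \eqref{prof}, then from any initial state in $\cH$ the states reachable at time $T$ are dense in $\cH$. In particular, the final state can be made arbitrarily small.
\end{thm}

Spectral controllability means that each of the states $(\f_n,0)$ and $(0,\f_n)$ has a null control. The second theorem concerns controls supported in an open set.

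\begin{thm}\label{thm2}
Let $\Omega\subset(0,\pi)$ be open and nonempty, $U=L^2(\Omega)$ and $Bf=\chi_\Omega f$. If $\al\in[0,3/2)$ and $T>0$, then every $(u^0,u^1)\in\cH$ has a null control satisfying \eqref{cost}, with $C=C(\al,\rho,\Omega)$.
\end{thm}

\begin{remark}\label{rem}
These statements contain Theorems 1 and 2 of \cite{AEI} except at three points, where the printed statements are false. We refer throughout to the preprint of January 2024, and have not compared it with the journal version.

(i) Part A is asserted there for $\al=0$ and all data in $\cH$. Proposition~\ref{sharp}(1) shows that this fails for every profile.

(ii) For $\al\in(1,3/2)$ the exponent in \eqref{Q} is printed as $1/(3\al-2)$, apparently by a misprint. Proposition~\ref{sharp}(2) shows that $1/(3-2\al)$ cannot be lowered in Theorem~\ref{thm1}B, whatever the profiles, nor in Theorem~\ref{thm2} when $\Omega\subset(0,1/2)$.

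(iii) The prefactor $C$ has to depend on $h^1$ in part A and on $\Omega$ in Theorem~\ref{thm2}, as one sees by scaling $h^1$ or shrinking $\Omega$.
\end{remark}

By duality, null controllability amounts to bounding each coefficient of a finite exponential sum by the norm of the sum. After dividing by one exponential, we may assume that the wanted term is a constant. The operator
\begin{equation}\label{D}
g(t)\ \longmapsto\ \frac{g(t+\sigma)-e^{\mu\sigma}g(t)}{1-e^{\mu\sigma}}
\end{equation}
preserves constants and annihilates $e^{\mu t}$. For every complex $\mu\neq0$ and every $\tau>0$, some step $\sigma\le\tau$ makes its norm at most $\coth(|\mu|\tau/6)$. We apply one such operator for each unwanted exponent. Since the exponents grow faster than linearly, the steps can have a small sum while the norms have a bounded product. This is Proposition~\ref{key}. It covers oscillating, decaying and repeated exponentials together, and it yields the cost $e^{Q(T)}$ directly.

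A frequency of the beam may lie close to a frequency of one other mode. We remove that mode by a projection in $U$. Damping absorbs polynomial losses in this step, so the profiles \eqref{prof} work for all $\al\in(0,3/2)$ and $\rho>0$.

Section 2.1 describes the frequencies, Section 2.2 proves Proposition~\ref{key}, and Section 2.3 deduces a criterion for null controllability. Theorems \ref{thm1} and \ref{thm2} are proved in Sections 3 and 4. The appendix justifies Remark~\ref{rem} and is not used in the proofs of the theorems.

\subsection{Literature review}

Controls acting on the whole interval were studied by Lasiecka and Triggiani \cite{LT}. For proper subsets, Miller \cite{Mil} treated $\al\in(1/2,3/2)$, also in higher dimensions, using the Lebeau--Robbiano spectral inequality. Edward \cite{E} treated weak damping by Ingham-type inequalities. For $\al=1$ see also Edward and Tebou \cite{ET} and Mitra \cite{Mit}.

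The proof in \cite{AEI} solves moment problems by means of biorthogonal functions. These are obtained from a canonical product, a multiplier and the Paley--Wiener theorem, following Seidman, Avdonin and Ivanov \cite{SAI}; earlier constructions of this kind are in \cite{LK,H}. The recent papers \cite{AE1,AE2} on boundary control rely on the same construction. In addition, \cite{AEI} uses an inductive choice of profiles adapted to the clusters of frequencies, an asymptotic computation of the angles between eigenfunctions, and general theorems on exponential families for parts C and D. None of these is needed here. We do keep three ideas of \cite{AEI}: clusters involve at most two modes, these modes can be distinguished in the control space, and the obstruction in part C is the Blaschke condition.

Proposition~\ref{key} is a variant of the estimate of \cite{SAI}. Our contribution is its proof, whose ingredients have several precedents. Haraux \cite{Har} removes finitely many frequencies from a nonharmonic Fourier series by averaging translates. Cancelling a mode by two impulses half a period apart, and convolving such filters, is the input shaping of control engineering \cite{Sm,SS}. The multiplier of \cite{SAI} is also a product of two-term factors, although there it serves to damp a separate canonical product.

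The closest argument we know is in Marbach's notes \cite[Sections 1.3 and 2.6]{Mar}, for the heat equation. He samples finitely many real exponentials with a common step, applies Gautschi's bound \cite{G} for inverse Vandermonde matrices, and estimates the resulting product by an integral. A time iteration then handles the remaining modes. With a common step, the product of the norms of the operators \eqref{D} is exactly Gautschi's product. We give each exponent its own step. This makes the bound independent of the number of terms, so no iteration is required, and it admits complex exponents.

The lower bounds in the appendix are of a known type. See Lissy \cite{L} for the optimal power of $T$ with a scalar control, and Koenig \cite{Ko} for concentrated solutions of fractional heat equations.

\section{Frequency set and difference operators}

The letters $c,C$ stand for positive constants that may change from line to line.

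\subsection{Frequency set}

The frequencies of the $n$th mode are the roots
$$
\la_n^\pm=\tfrac12\Big(-\rho n^{2\al}\pm\sqrt{\rho^2n^{4\al}-4n^4}\Big)
\qquad\text{of}\qquad P_n(z)=z^2+\rho n^{2\al}z+n^4 .
$$
Let $\Lambda$ be the set of all of them, and put
$$q=\min(2,4-2\al),\qquad \kappa=\min(2\al,4-2\al).$$
For $\al<3/2$ we have $q>1$ and $\ga=1/(q-1)$. We say that we are in the \emph{separated case} if $\al=0$, or if $\al\le1$ and $\rho\le2$.

\begin{lemma}\label{freq}
The following hold, with constants depending only on $\al,\rho$.

(1) Each root $\la$ of $P_n$ satisfies $|\la|\ge cn^q$ and $-\re\la\ge cn^\kappa$.

(2) No number is a root of three of the $P_n$. The nonzero values of $|\la_n^+-\la_n^-|$ are bounded away from zero.

(3) If $\al<3/2$, there is $\ep>0$ such that any closed disc of radius $\ep$ contains roots of at most two of the $P_n$ (at most one in the separated case), and never two different roots of the same $P_n$. Moreover, a closed disc of radius $R\ge\ep$ contains at most $CR^{1/q}$ of the $\la_n^\pm$, counted with repetition.
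\end{lemma}

{\bf Proof:} (1) A nonreal root has $|\la|=n^2$ and $\re\la=-\rho n^{2\al}/2$. Real roots are negative, with sum $-\rho n^{2\al}$ and product $n^4$, so each has modulus at least $n^{4-2\al}/\rho$.

(2) A nonreal root determines $n$ through its modulus. For real $z\neq0$, the expression $n^{-2\al}P_n(z)=z^2n^{-2\al}+\rho z+n^{4-2\al}$ is a strictly convex function of $\log n$, so it vanishes at most twice. The discriminant of $P_n$ either vanishes for all $n$ or tends to infinity in modulus.

(3) We claim that there are $n_0$ and $c_1>0$ such that, for each choice of sign,
\begin{equation}\label{gap}
|\la_n^\pm|-|\la_m^\pm|\ge c_1(n-m)^q,\qquad n>m\ge n_0 .
\end{equation}
If $\al<1$, then $|\la_n^\pm|=n^2$ for large $n$. If $\al=1$, then $|\la_n^\pm|=|\la_1^\pm|n^2$. If $\al>1$, then for large $n$ we have $|\la_n^\pm|=r_\pm(n)$, where
$$r_\pm(s)=s^2e^{\mp\theta(s)},\qquad 2\cosh\theta(s)=\rho s^{2\al-2},\qquad\theta>0.$$
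Here $r_\pm(s)\ge s^q/\rho$, and $sr_\pm'/r_\pm=2\mp(2\al-2)\coth\theta$ has a positive limit. Hence $r_\pm'(s)\ge cs^{q-1}$ for large $s$. Since $n^q-m^q\ge(n-m)^q$, this proves \eqref{gap}. The bound $CR^{1/q}$ follows for any fixed $\ep$.

Let the disc $|z|\le R_0$ contain the roots of all $P_n$ with $n<n_0$. By (1), only finitely many points of $\Lambda$ satisfy $|z|\le R_0+2$. Choose $\ep\le1$ so that $2\ep$ is smaller than their mutual distances, than $c_1$, and than the lower bound in (2). A disc of radius $\ep$ that meets $\{|z|\le R_0\}$ contains at most one point of $\Lambda$, and (2) applies to that point. Any other disc of radius $\ep$ contains at most one $\la_n^+$ and at most one $\la_m^-$, by \eqref{gap}.

In the separated case, different $P_n$ have no common root. Indeed, for $\al=0$ they differ by nonzero constants, and for $\al\le1$, $\rho\le2$ we have $|\la_n^\pm|=n^2$ for all $n$. In both situations $|\la_n^\pm|=n^2$ for $n\ge n_0$, so each of the two kinds of disc contains roots of at most one $P_n$. $\Box$

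\subsection{Difference operators}

\begin{lemma}\label{step}
For $\mu\in\bC\setminus\{0\}$ and $\tau>0$ there is $\sigma\in(0,\tau]$ such that
$$\frac{|1-e^{\mu\sigma}|}{1+|e^{\mu\sigma}|}\ge\tanh\frac{|\mu|\tau}{6}.$$
\end{lemma}

{\bf Proof:} If $\tau|\im\mu|\ge\pi$, take $\sigma=\pi/|\im\mu|$. Then $e^{\mu\sigma}<0$ and the quotient equals $1$. Otherwise take $\sigma=\tau$ and write $\mu\tau=2(\xi+i\eta)$, so that $|\eta|<\pi/2$. The square of the quotient is
$$1-\frac{\cos^2\eta}{\cosh^2\xi}\ \ge\ \max(\tanh^2\xi,\ \sin^2\eta).$$
It remains to note that $|\sin\eta|\ge|\eta|/2\ge\tanh(|\eta|/2)$ and $\max(|\xi|,|\eta|/2)\ge|\mu|\tau/6$. $\Box$

\begin{prop}\label{key}
Let $q>1$, $c_0>0$ and $\ga=1/(q-1)$. Let $\mu_1,\dots,\mu_M$ be complex numbers, not necessarily distinct, with $|\mu_k|\ge c_0k^q$. Suppose that
$$g(t)=a+\ta t+z(t),\qquad\text{where}\quad\prod_{k=1}^M\Big(\frac d{dt}-\mu_k\Big)z=0 .$$
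Then, with $C$ depending only on $q$ and $c_0$,
$$|a|+|\ta|\le e^{CT^{-\ga}}\|g\|_{L^2(0,T)},\qquad 0<T\le1 .$$
\end{prop}

{\bf Proof:} Put $N=(4\ga/T)^\ga$ and $\tau_k=N^{-q}(1+k/N)^{-(q+1)/2}$. Comparison with an integral gives
$$\sum_{k\ge1}\tau_k\le2\ga N^{1-q}=T/2.$$
Let $D_k$ be the operator \eqref{D} with $\mu=\mu_k$ and with the step that Lemma~\ref{step} provides for $\tau=\tau_k$. For every $L>0$ and every continuous function $v$,
$$\|D_kv\|_{L^2(0,L)}\le\coth(|\mu_k|\tau_k/6)\,\|v\|_{L^2(0,L+\tau_k)} .$$
We have $|\mu_k|\tau_k\ge c_0\psi(k/N)$, where $\psi(s)=s^q(1+s)^{-(q+1)/2}$ is increasing. Therefore
$$\sum_k\log\coth(|\mu_k|\tau_k/6)\le N\int_0^\infty\log\coth\big(c_0\psi(s)/6\big)\,ds=C_1T^{-\ga}.$$
The integral converges because the integrand is $O(\log(1/s))$ at $0$ and $O(\exp(-cs^{(q-1)/2}))$ at infinity. Thus $D=D_1\cdots D_M$ satisfies
\begin{equation}\label{Dbd}
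\|Dv\|_{L^2(0,T/2)}\le K\|v\|_{L^2(0,T)},\qquad K=e^{C_1T^{-\ga}} .
\end{equation}

The $D_k$ commute, and $D_k$ lowers the degree of the polynomial in a term $P(t)e^{\mu_kt}$, annihilating the term if $P$ is constant. Hence $Dz=0$. Also $D1=1$, and $Dt$ differs from $t$ by a constant.

If $\ta=0$, then $Dg=a$, and \eqref{Dbd} gives $(T/2)^{1/2}|a|\le K\|g\|$. In general $Dg=\ta t+\text{const}$, which has norm at least $T^{3/2}|\ta|/10$ in $L^2(0,T/2)$. So $|\ta|\le10\,T^{-3/2}K\|g\|$, and the first case applied to $g-\ta t$ bounds $a$. The powers of $1/T$ are absorbed in the exponential. $\Box$

\subsection{A criterion for null controllability}

Put $b_n=B^*\f_n\in U$. In Fourier coefficients, \eqref{beam} reads
$$u_n''+\rho n^{2\al}u_n'+n^4u_n=\langle f(t),b_n\rangle .$$
When $f=0$, each $n^4|u_n|^2+|u_n'|^2$ is nonincreasing. The free evolution is therefore a contraction semigroup on $\cH$, and Duhamel's formula gives a solution $\bu=(u,u_t)\in C([0,T];\cH)$ for every $f\in L^2(0,T;U)$.

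A solution $\bw=(w,w_t)$ with $f=0$ is called a \emph{free wave}. It is \emph{finite} if only finitely many $w_n$ are nonzero. Its \emph{observation} is
$$y(t)=B^*w_t=\sum_nw_n'(t)b_n ,$$
and $\|y\|$ denotes the norm of $y$ in $L^2(0,T;U)$. Let $[\cdot,\cdot]$ be the inner product of $\cH$ with the sign of its first component reversed. Differentiating $u_n'(t)\overline{w_n'(T-t)}-n^4u_n(t)\overline{w_n(T-t)}$ and summing over $n$, we obtain
\begin{equation}\label{dual}
[\bu(T),\bw(0)]=[\bu(0),\bw(T)]+\int_0^T\langle f(t),y(T-t)\rangle\,dt .
\end{equation}
So $f$ is a null control if and only if the right side vanishes for all finite free waves. By the Riesz representation theorem, $\bu(0)$ has a null control of norm at most $M$ if and only if
\begin{equation}\label{obs}
|[\bu(0),\bw(T)]|\le M\|y\|\quad\text{for all finite free waves.}
\end{equation}

\begin{prop}\label{crit}
Let $\al\in[0,3/2)$, $p\ge0$ and $\delta>0$. Assume one of the following:

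(a) $\dist(b_n,\bC b_m)\ge\delta n^{-p}$ whenever $m\ne n$;

(b) we are in the separated case, and $\|b_n\|\ge\delta n^{-p}$ for all $n$.

\noindent Put $s=0$ if $\al>0$, and $s=p$ if $\al=0$. Then for every $T>0$, each $\bu(0)\in\cH_s$ has a null control of norm at most $Ce^{Q(T)}\|\bu(0)\|_{\cH_s}$, where $C=C(\al,\rho,p,\delta,\|B\|)$.
\end{prop}

{\bf Proof:} We may assume $T\le1$, since a null control can be extended by zero. Constants that appear in exponents below depend only on $\al,\rho$. For a finite free wave put $E_n^2=n^4|w_n(T)|^2+|w_n'(T)|^2$. By \eqref{obs} and the Cauchy--Schwarz inequality, it suffices to prove
\begin{equation}\label{goal}
\Big(\sum_nn^{-2s}E_n^2\Big)^{1/2}\le Ce^{CT^{-\ga}}\|y\| .
\end{equation}
Summing over the distinct roots $\la$ of $P_n$, write
\begin{equation}\label{modes}
w_n'(t)=\sum_\la(a_{n,\la}+\ta_{n,\la}t)e^{\la t},\qquad
w_n(t)=\sum_\la\frac1\la\Big(a_{n,\la}-\frac{\ta_{n,\la}}\la+\ta_{n,\la}t\Big)e^{\la t},
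\end{equation}
where $\ta_{n,\la}=0$ unless $\la$ is a double root.

Fix $n$ and a root $\la$ of $P_n$. By Lemma~\ref{freq}(3), the disc $|z-\la|\le\ep$ contains roots of at most one $P_m$ with $m\ne n$, and of none under (b). Choose a unit vector $v\in U$ with $|\langle b_n,v\rangle|\ge\delta n^{-p}$, orthogonal to $b_m$ if there is such an $m$. Then
$$e^{-\la t}\langle y(t),v\rangle=\langle b_n,v\rangle(a_{n,\la}+\ta_{n,\la}t)+z(t),$$
where the exponents of $z$ have the form $\la'-\la$, with $\la'$ a root outside the disc. List them with repetition as $\mu_1,\mu_2,\dots$, in order of increasing modulus. Lemma~\ref{freq}(3) gives $k\le C|\mu_k|^{1/q}$. Proposition~\ref{key} on $(0,T/2)$ now yields
\begin{equation}\label{coef}
|a_{n,\la}|+|\ta_{n,\la}|\le\delta^{-1}n^pe^{CT^{-\ga}}e^{T|\re\la|/2}\|y\| .
\end{equation}
By \eqref{modes} and Lemma~\ref{freq}(1),
\begin{equation}\label{En}
E_n\le Cn^{2-q}\sum_\la\big(|a_{n,\la}|+|\ta_{n,\la}|\big)e^{-T|\re\la|}
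\le Cn^{p+2-q}e^{-cTn^\kappa}e^{CT^{-\ga}}\|y\| .
\end{equation}
If $\al>0$, then $\kappa>0$, and $\sum_nn^{2(p+2-q)}e^{-2cTn^\kappa}$ is bounded by a constant times a power of $1/T$. This proves \eqref{goal}.

If $\al=0$, then $q=2$, $\ga=1$ and $|\re\la|\le\rho$. Damping no longer helps, but the high modes are almost orthogonal. Put $N=\lceil C_0T^{-2}\rceil$, with $C_0$ large depending on $\rho$. The contribution of $n\le N$ to \eqref{goal} is bounded by \eqref{En}. By \eqref{coef}, the part $y^{N}=\sum_{n>N}w_n'b_n$ of the observation satisfies
$$\|y^{N}\|\le\|y\|+\|y-y^N\|\le Ce^{C/T}\|y\| .$$
For $n>N$ the roots of $P_n$ are $-\rho/2+i\omega_{\pm n}$, with $\omega_{\pm n}=\pm(n^4-\rho^2/4)^{1/2}$ and $\omega_n\ge n^2/2$. Thus $e^{\rho t/2}y^N=\sum_{|k|>N}A_ke^{i\omega_kt}$, where $A_{\pm n}=a_{n,\la_n^\pm}b_n$. For $|k|,|l|>N$ we have
$$4|\omega_k-\omega_l|\ge(|k|+|l|)\,|k-l|\ge N^{1/2}|k-l|^{3/2}.$$
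Expand the square and use $|\int_0^Te^{i\omega t}dt|\le2/|\omega|$ to get
$$e^{\rho}\|y^N\|^2\ge\sum_k\Big(T-\sum_{l\ne k}\frac{2}{|\omega_k-\omega_l|}\Big)\|A_k\|^2\ge\frac T2\sum_k\|A_k\|^2 ,$$
provided $C_0$ is large enough. Finally, $n^{-p}E_n\le C(\|A_n\|+\|A_{-n}\|)$ for $n>N$, by the first inequality in \eqref{En}. So \eqref{goal} holds in this case too. $\Box$

\section{Proof of Theorem \ref{thm1}}

Here $b_n$ is the complex conjugate of $(h^1_n,\dots,h^d_n)$.

\medskip\noindent{\bf Proof of part A.} This is Proposition~\ref{crit} under hypothesis (b).

\medskip\noindent{\bf Proof of part B.} We have $b_n=n^{-1}(1,1/n)$. For $m\ne n$,
\begin{equation}\label{indep}
\dist(b_n,\bC b_m)=\frac{|1/n-1/m|}{n\sqrt{1+m^{-2}}}\ge\frac1{\sqrt2\,n^2(n+1)}\ge\frac1{3n^3},
\end{equation}
so Proposition~\ref{crit} applies under hypothesis (a).

\medskip\noindent{\bf Proof of part C.} For $n$ beyond some $n_0$ the roots of $P_n$ are real, and $r_n=-\la_n^+$ satisfies
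$$0<r_n=n^4/|\la_n^-|\le2n^{4-2\al}/\rho\le2n/\rho .$$
Suppose that each state $(0,\f_n)$ has a null control $f_n$. The $\bC^d$-valued functions
$$F_n(z)=\int_0^Te^{-z(T-t)}f_n(t)\,dt$$
are entire and bounded in $\re z>-1$. Applying \eqref{dual} to the free wave with $w_t=e^{-r_mt}\f_m$ gives
\begin{equation}\label{bi}
\langle F_n(r_m),b_m\rangle=-\delta_{nm}e^{-r_mT},\qquad m,n\ge n_0 .
\end{equation}
Let $k$ be the largest number such that some $F_{n_1},\dots,F_{n_k}$, with $n_j\ge n_0$, take linearly independent values at some point. Then $1\le k\le d$, and the matrix with these columns has a $k\times k$ minor $W\not\equiv0$.

Let $n\ge n_0$ differ from all the $n_j$. If $W(r_n)\ne0$, then by maximality $F_n(r_n)$ is a combination of the vectors $F_{n_j}(r_n)$. By \eqref{bi} these are orthogonal to $b_n$, while $F_n(r_n)$ is not. Hence $W(r_n)=0$.

By the Blaschke condition \cite{Koo}, the positive zeros $r$ of a nonzero bounded holomorphic function in $\re z>-1$ satisfy $\sum1/(1+r)<\infty$. But $\sum_n1/(1+r_n)=\infty$, and by Lemma~\ref{freq}(2) no value occurs more than twice among the $r_n$. This contradiction excludes spectral controllability, and therefore null controllability.

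\medskip\noindent{\bf Proof of part D.} By linearity we may take $\bu(0)=0$. The identity \eqref{dual} extends by continuity to all free waves with data in $\cH$. So it suffices to show that such a wave is zero if $y=0$ on $(0,T)$.

Expand the wave as in \eqref{modes}. The coefficients grow at most polynomially in $n$, by Lemma~\ref{freq}(2). Grouping equal frequencies, we have
$$y(t)=\sum_{\la\in\Lambda}(A_\la+\tilde A_\la t)e^{\la t},\qquad
A_\la=\sum_{n:\,P_n(\la)=0}a_{n,\la}b_n,\qquad \tilde A_\la=\sum_{n:\,P_n(\la)=0}\ta_{n,\la}b_n .$$
All but finitely many frequencies are real, and $\kappa>0$ in Lemma~\ref{freq}(1). Hence $y$ is holomorphic in $\re t>0$, and so vanishes for all $t>0$. The Laplace transform of $y(1+t)$ is
$$\sum_{\la\in\Lambda}e^\la\Big(\frac{A_\la+\tilde A_\la}{z-\la}+\frac{\tilde A_\la}{(z-\la)^2}\Big).$$
This series converges locally uniformly off the discrete set $\Lambda$. Its sum is zero for $\re z>0$, hence identically, so all $A_\la$ and $\tilde A_\la$ vanish. Each of them involves at most two vectors $b_n$, which are independent by \eqref{indep}. Thus all coefficients in \eqref{modes} vanish, and $w=0$. $\Box$

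\section{Control on an open set. Proof of Theorem \ref{thm2}}

Now $b_n=\f_n|_\Omega$. Take an interval $(x_0,x_0+\ell)\subset\Omega$ with $\ell\le1$. For $m\ne n$ and $\zeta\in\bC$,
$$2ie^{-inx}(\sin nx-\zeta\sin mx)=1-e^{-2inx}-\zeta e^{i(m-n)x}+\zeta e^{-i(m+n)x}.$$
The three nonzero exponents have modulus at least $1$. Proposition~\ref{key}, applied in the variable $x-x_0$ with $q=2$ and $c_0=1/9$, gives
$$1\le2e^{C/\ell}\|\sin nx-\zeta\sin mx\|_{L^2(\Omega)}$$
with an absolute constant $C$. So hypothesis (a) of Proposition~\ref{crit} holds with $p=0$ and $\delta=\delta(\Omega)$. Then $s=0$ for every $\al\in[0,3/2)$, and the theorem follows. $\Box$

\section{Conclusion}

All the null controllability results above follow from Proposition~\ref{key}. The proof uses only the location of the frequencies and lower bounds on the vectors $b_n$. The threshold $\al=3/2$ appears as the condition $q>1$, under which the steps of the difference operators have a finite sum. We have not tried to optimize the constant $C'$ in \eqref{Q}.

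\section{Appendix}

Let $K(T)\in(0,\infty]$ be the least constant such that every $\bu(0)\in\cH$ has a null control of norm at most $K(T)\|\bu(0)\|_\cH$.

\begin{prop}\label{sharp}
(1) Let $\al=0$, let $B$ be as in \eqref{fd}, and let $T>0$. Then some state in $\cH$ has no null control.

(2) Let $\al\in(1,3/2)$. Let $B$ be as in \eqref{fd}, or let $B=\chi_\Omega$ with $\Omega\subset(0,1/2)$. Then $K(T)\ge c\exp(cT^{-1/(3-2\al)})$ for small $T$.
\end{prop}

Since $1/(3-2\al)>1>1/(3\al-2)$ for $\al\in(1,3/2)$, this proves (i) and (ii) of Remark~\ref{rem}.

\medskip
{\bf Proof:} (1) The profiles lie in $L^2$, so $b_n\to0$. Choose $\rho<n_1<n_2<\dots$ with $\|b_{n_j}\|\le j^{-2}$, and put $u^0=0$, $u^1=\sum_jj^{-1}\f_{n_j}$. Suppose this state has a null control $f$. Apply \eqref{obs} to the free wave with $w_t=e^{\la t}\f_{n_j}$, where $\la=\la_{n_j}^+$ has real part $-\rho/2$. We get $j^{-1}e^{-\rho T/2}\le T^{1/2}j^{-2}\|f\|$, which is false for large $j$.

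(2) Let $T\le1$. By \eqref{obs}, $\|\bw(T)\|_\cH\le K(T)\|y\|$ for all finite free waves. For large $n$ we have $\la_n^+=-r(n)$, where
$$r(s)=\frac{2s^q}{\rho\big(1+\sqrt{1-4\rho^{-2}s^{4-4\al}}\big)},\qquad q=4-2\al .$$
In a half-plane $\re s>s_0$ this function is holomorphic and satisfies $|r(s)|\le2|s|^q/\rho$. For a large integer $N$, consider free waves with
$$w_t=\sum_{n=2N}^{3N}a_ne^{-r(n)t}\f_n,\qquad\sum_n|a_n|^2\ge1 .$$
They satisfy $\|\bw(T)\|_\cH\ge e^{-CTN^q}$. We will choose the $a_n$ so that
\begin{equation}\label{small}
\|y(t)\|_U\le Ce^{-cN+CTN^q},\qquad0\le t\le T .
\end{equation}
This gives $K(T)\ge c\exp(cN-CTN^q)$, and taking $N=\lfloor(c/(2CT))^{1/(q-1)}\rfloor$ proves the assertion.

If $B$ is as in \eqref{fd}, put $k=\lfloor N/d\rfloor$. A zero of $y$ of order $k$ at $t=0$ imposes $dk\le N$ linear conditions on $N+1$ coefficients, so they have a solution with $\sum|a_n|^2=1$. For complex $|t|\le eT$ we have $\|y(t)\|_U\le\|B\|e^{CTN^q}$. The Schwarz lemma improves this by the factor $e^{-k}$ on $[0,T]$, which is \eqref{small}.

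If $B=\chi_\Omega$, take $a_{2N+j}=(-1)^{N-j}\binom Nj$. Then $w_t(x,t)$ is the $N$th forward difference, at $s=2N$, of
$$G(s)=\sqrt{2/\pi}\,e^{-r(s)t}\sin sx .$$
Hence $|w_t(x,t)|\le\max_{[2N,3N]}|G^{(N)}|$. For $0<x<1/2$, Cauchy's estimate on discs of radius $N$ bounds this by $N!\,N^{-N}e^{N/2+CTN^q}$. Since $N!\,N^{-N}\le e\sqrt N\,e^{-N}$, we again obtain \eqref{small}. $\Box$

\end{document}
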